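# Tight Oracle Bounds for s-Rectangular Robust Bellman Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many single-action subproblems are needed for one Bellman update of a robust Markov decision process in which $A$ actions share an ambiguity budget. The bisection method of Ho, Petrik and Wiesemann reaches accuracy $\epsilon$ with about $A\log(1/\epsilon)$ projections. We consider values in $[0,1]$, convex deviation measures, and methods that see only the exact optimal values of these projections. In this model, the deterministic worst-case complexity is $\Theta(A\sqrt{\log(1/\epsilon)}+\log(1/\epsilon))$. The upper bound comes from a new algorithm, and the lower bound holds for weighted $L_1$ sets with sufficiently many states. We also determine the randomized complexity.

Two further bounds concern deterministic methods with $A\ge2$ actions and a stronger oracle, which also solves $s,a$-rectangular and penalized subproblems. An exact weighted $L_1$ update with $S$ states needs $\Omega(SA)$ calls. The update for a fixed randomized policy needs $\Theta(A\log(1/\epsilon))$ calls for small $\epsilon$, so evaluating a policy can cost more than optimizing it.

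## 1. Introduction

Robust Markov decision processes (RMDPs) protect a decision maker against errors in the transition probabilities by letting an adversarial nature choose them from an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). As a result, every Bellman update becomes an optimization problem. For $s,a$-*rectangular* sets, this problem separates across actions. For the less conservative $s$-*rectangular* sets, the actions are coupled and the optimal policy may be randomized (Wiesemann et al., 2013).

Ho et al. (2018) resolve this coupling by bisection. They guess the value of the update, compute the budget that nature needs to push each action down to the guess, and compare the total with the budget available. The method touches the ambiguity set only through these single-action *projections*. It has therefore carried over to $L_\infty$ norms (Behzadian et al., 2021), $\phi$-divergences (Ho et al., 2022) and general convex deviation measures (Ho et al., 2026). The best general bound that we know of is still $\mathcal O(AL)$ projections per state, where $L=\log(1/\epsilon)$ is the number of accurate bits (Ho et al., 2026, Theorem 1). For weighted $L_1$ norms, Ho et al. (2018) remove the dependence on $\epsilon$ by first tracing the entire response function of every action.

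In this paper, we determine how far this decomposition can be improved. Our first contribution is an algorithm that uses the same projections as bisection but needs only $\mathcal O(A\sqrt L+L)$ of them. It requires no derivatives, smoothness or condition number. Our second contribution is a family of weighted $L_1$ instances on which no deterministic method does better. Variants of this construction give the other lower bounds in Table 1.

| Task | Methods | Oracle | Worst-case calls |
|---|---|---|---|
| Optimality update | bisection | basic | $A(L-1)$ |
| Optimality update | deterministic | basic | $\Theta(A\sqrt L+L)$ |
| Optimality update | randomized | basic | $\Theta\big(A+L+\frac{AL}{\sqrt L+\log A}\big)$ |
| Exact optimality update, weighted $L_1$, $S\ge7$ | deterministic | extended | $\Omega(SA)$ |
| Policy update, small $\epsilon$ | deterministic | extended | $\Theta(AL)$ |

*Table 1.* The first row is the method of Ho et al. (2018), and the others are proved here. Section 2 defines the oracles. The last two rows assume $A\ge2$. The number of states is unrestricted except in the fourth row.

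Our lower bounds concern methods that treat the subproblem solver as a black box. They do not restrict methods that read the nominal probabilities, the norm weights or the minimizing distributions. Our upper bounds assume exact subproblem values.

Optimal search for the zero of a single convex function goes back to Gross & Johnson (1959). Gal & Miranker (1977) show that tight slope bounds accelerate root finding, and the second phase of our algorithm uses this principle. The difficulty here is to obtain such bounds for many functions at once.

Our first phase uses weighted-median elimination, as in selection from sorted columns (Frederickson & Johnson, 1982). Its median routine is related to the threshold-query model of Gao et al. (1990) and borrows the pairing idea of Boyer & Moore (1991).

The lower bounds use resisting oracles (Nemirovski & Yudin, 1983) and the principle of Yao (1977). The well-known bounds for finite sums concern minimization and rely mainly on high dimension (Agarwal & Bottou, 2015; Woodworth & Srebro, 2016), whereas our problem has one variable. The policy update is a separable convex allocation problem, for which Hochbaum (1994) proves lower bounds in other computational models.

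Section 2 defines the updates and the oracles. Section 3 describes the algorithm, Section 4 presents the lower bounds, and Section 5 treats policy updates. All proofs are in Appendix A.

**Notation:** We write $\Delta^S$ for the probability simplex in $\mathbb R^S$ and $(x)_+=\max\{x,0\}$. The symbol $\log$ denotes the binary logarithm. All constants in asymptotic notation are absolute.

## 2. Robust Bellman Updates

Fix a state and a value function $v\in\mathbb R^S$. Action $a\in\{1,\dots,A\}$ has a reward $r_a$ and nominal transition probabilities $\bar p_a\in\Delta^S$. With discount factor $\gamma$, let $z_a=r_a\mathbf 1+\gamma v$. After rescaling, we assume that $z_a\in[0,1]^S$.

Nature has a budget $\kappa>0$ and pays $D_a(p)$ to replace $\bar p_a$ by $p$. The *deviation measure* $D_a:\Delta^S\to[0,\infty]$ is convex and lower semicontinuous, with $D_a(\bar p_a)=0$. In a *weighted $L_1$ instance*, $D_a(p)=\sum_iw_{a,i}|p_i-\bar p_{a,i}|$ with positive weights.

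Each action gives rise to three subproblems:
$$
\begin{aligned}
q_a(\xi)&=\min_{p\in\Delta^S}\{p^{\mathsf T}z_a: D_a(p)\le\xi\},\\
q_a^{-1}(u)&=\min_{p\in\Delta^S}\{D_a(p):p^{\mathsf T}z_a\le u\},\\
\phi_a(\lambda)&=\min_{\xi\ge0}\{q_a(\xi)+\lambda\xi\}.
\end{aligned}
$$
These are the $s,a$-rectangular update, the projection (with value $\infty$ when infeasible), and the penalized update.

The *policy update* for action probabilities $d\in\Delta^A$ is
$$
U(d)=\min_{\xi\in\mathbb R^A_+}\Big\{\sum_ad_a\,q_a(\xi_a):\sum_a\xi_a\le\kappa\Big\}, \tag{1}
$$
and the *optimality update* is
$$
u^\star=\max_{d\in\Delta^A}U(d)=\min\Big\{u:\sum_aq_a^{-1}(u)\le\kappa\Big\}. \tag{2}
$$
For weighted $L_1$ norms, the last equality is Theorem 2 of Ho et al. (2018). In general it follows from the minimax theorem, because nature's feasible set is convex and compact.

It is convenient to work with the loss $x=1-u$. Define the *cost functions*
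$$
f_a(x)=q_a^{-1}(1-x),\qquad F(x)=\sum_af_a(x).
$$
They are convex, nondecreasing and zero for $x\le0$. Computing $u^\star$ amounts to finding $x^\star=1-u^\star=\max\{x:F(x)\le\kappa\}$.

We consider two oracles.

- The *basic oracle* takes an action $a$ and a target $u$, and returns $q_a^{-1}(u)$. This is the oracle that bisection uses.
- The *extended oracle* takes an action $a$ and one of three inputs: a budget $\xi$; a target $u$, for which it sets $\xi=q_a^{-1}(u)$; or a price $\lambda>0$, for which it picks a minimizer $\xi$ in $\phi_a(\lambda)$. It returns $\xi$, the value $q_a(\xi)$, and a price $\lambda\ge0$ at which $\xi$ is a minimizer, whenever these exist. Ties are broken arbitrarily.

A *method* knows $A$, $\kappa$ and $\epsilon$, as well as $d$ for a policy update. It learns about the subproblems only through oracle calls and must output the update with error at most $\epsilon$. A randomized method must succeed with probability at least $2/3$ on every instance. We count calls in the worst case. Except when we discuss exact updates, $\epsilon=2^{-L}$ for an integer $L\ge3$.

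## 3. Slope Bisection for s-rectangular Sets

We first describe the idea informally. Bisection gains one bit of $x^\star$ from each evaluation of $F$. If the slope of $F$ near $x^\star$ were known to $R$ bits, a Newton-type step would gain about $R$ bits instead. We therefore spend $\mathcal O(R)$ rounds on learning the slopes and then take $L/R$ such steps. The two costs balance at $R=\sqrt L$.

The obstacle is that a slope may change abruptly very close to $x^\star$. We design each round so that it either improves the slope estimates or confines $x^\star$ to an interval that is exponentially shorter.

Let $N=1/\epsilon$, $R=\lceil\sqrt L\rceil$ and $n=\min\{A,R\}$. Partition the actions into $n$ *blocks* of size at most $\lceil A/n\rceil$. For $i\in\{0,\dots,N\}$, define
$$
H_b(i)=\sum_{a\text{ in block }b}f_a(i/N),\qquad H(i)=\sum_bH_b(i)=F(i/N).
$$
An index $i$ is *feasible* if $H(i)\le\kappa$, and we seek the largest feasible index $i^\star$. The increments $g_b(i)=H_b(i)-H_b(i-1)$ are nonnegative and nondecreasing, where we set $g_b(i)=\infty$ if $H_b(i)=\infty$.

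The algorithm maintains an integer *window* $[\ell,h]$ that contains $i^\star$. To *test* an index $i$, it evaluates $H(i)$. It then sets $\ell\leftarrow\max\{\ell,i\}$ if $i$ is feasible, and $h\leftarrow\min\{h,i-1\}$ otherwise.

Increments are compared with the thresholds
$$
\tau_j=\frac{\kappa}{nN}\big((1+\eta)^j-1\big),\quad j=0,\dots,M,\qquad\text{where }\eta=2^{-R-1}.
$$
Here $M$ is the smallest number of the form $2^k-1$ for which $\tau_M>\kappa$. We set $\tau_{M+1}=\infty$. Each block has a *bracket* $j_b^-<j_b^+$ such that
$$
\tau_{j_b^-}\le g_b(i)\le\tau_{j_b^+}\qquad\text{for all }\ell<i\le h. \tag{3}
$$
The *slack* of block $b$ is $\omega_b=j_b^+-j_b^--1$, and the total slack is $\omega=\sum_b\omega_b$.

For a block with positive slack, let $j_b=(j_b^-+j_b^+)/2$. Its *crossing point* $t_b$ is the largest $i\in[\ell,h]$ such that $i=\ell$ or $g_b(i)\le\tau_{j_b}$. Computing $t_b$ would require a bisection of its own. However, a question of the form "is $t_b\ge i$?" costs at most two evaluations of $H_b$. The next lemma shows that a few such questions locate an approximate median of the crossing points very precisely.

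**Lemma 1.** *Consider a list of $m\ge1$ unknown integers in $[\ell,h]$. Using at most $3m$ questions of the form "is this entry at least $i$?", one can deterministically find integers $\ell\le\alpha\le\alpha'\le h$ such that $\alpha'-\alpha\le2^{-m/4}(h-\ell)$, at least $m/8$ entries are $\ge\alpha$, and at least $m/8$ entries are $\le\alpha'$.*

The proof, in Appendix A.1, makes one pass over the list with a stack of nested intervals.

> **Algorithm 1: Slope bisection for (2).**
>
> 1. Set $[\ell,h]\leftarrow[0,N]$ and $(j_b^-,j_b^+)\leftarrow(0,M+1)$ for every block.
> 2. **While** $\ell<h$ and $\omega>0$, perform the following round. Crossing points refer to the window at the start of the round.
>    - Form a list with $\lfloor2n\omega_b/\omega\rfloor$ copies of each $t_b$, and obtain $\alpha,\alpha'$ from Lemma 1.
>    - Test $\alpha$ and $\alpha'$.
>    - For each block with $\omega_b>0$: if $t_b\ge h$, set $j_b^+\leftarrow j_b$; otherwise, if $t_b\le\ell$, set $j_b^-\leftarrow j_b$.
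> 3. If $h$ is feasible, **return** $h$. Otherwise, if $j_b^-=M$ for some $b$, **return** $\ell$.
> 4. Let $G^+=\sum_b\tau_{j_b^+}$. Repeat $R$ times: $\ell\leftarrow\ell+\lfloor(\kappa-H(\ell))/G^+\rfloor$.
> 5. While $\ell+1$ is feasible, increase $\ell$ by one. **Return** $\ell$.

### 3.1. Complexity

**Theorem 1.** *On every instance of Section 2, Algorithm 1 returns $i^\star$ after $\mathcal O(A\sqrt L+L)$ calls to the basic oracle and $\mathcal O(A\sqrt L+L)$ arithmetic operations. The value $\hat u=1-i^\star/N$ satisfies $u^\star\le\hat u<u^\star+\epsilon$. Another $2A$ calls yield feasible budgets $\xi_a$ with $q_a(\xi_a)\le\hat u$ for all $a$, and action probabilities $d$ with $U(d)\ge u^\star-2\epsilon$.*

Appendix A.2 shows that every round either reduces the total slack by a constant factor or shortens the window by a factor of $2^{n/4}$.

If an exact projection takes time $C(S)$, the update takes time $\mathcal O((A\sqrt L+L)\,C(S))$. This improves the per-state bound $\mathcal O(AL\,C(S))$ of Ho et al. (2026, Theorem 1) by a factor of order $\min\{A,\sqrt L\}$.

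## 4. Lower Bounds for s-rectangular Sets

Call a function on $[0,1]$ *admissible* if it is piecewise linear, convex, strictly increasing and zero at $0$. The following lemma, proved in Appendix A.3, lets us design hard instances directly in terms of their cost functions.

**Lemma 2.** *Any $A$ admissible functions with at most $S-1$ pieces each are the cost functions, on $[0,1]$, of a weighted $L_1$ instance with $S$ states.*

We hide $x^\star$ in a binary tree of nested intervals. At each node, a small bump in some of the cost functions sends $x^\star$ to the left or the right child. A bump preserves convexity only if the function has enough curvature to absorb it. This curvature must be shared among the $2^k$ nodes of depth $k$, so the intervals shrink by a factor $2^{\Theta(k)}$ at that depth. A tree of depth $K$ thus uses $\Theta(K^2)$ bits of accuracy, while each level costs the method $\Omega(A)$ calls.

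Formally, fix an integer $K\ge1$ and a parameter $\theta\ge1$. Define radii by
$$
\rho_0=\tfrac14,\qquad\rho_{k+1}=\frac{4^{-k}\rho_k}{64\,\theta},
$$
so that
$$
\rho_K=2^{-(K^2+5K+2)}\theta^{-K}\ge2^{-8K^2}\theta^{-K}. \tag{4}
$$
In a complete binary tree of depth $K$, a node $\nu$ of depth $k$ has a center $c_\nu$ and an interval $I_\nu=[c_\nu-\rho_k,c_\nu+\rho_k]$. The root has center $1/2$, and the children of $\nu$ have centers $c_\nu\pm2\rho_{k+1}$. The intervals of the two children are disjoint and lie in the middle half of $I_\nu$.

For an internal node $\nu$ of depth $k$, let $\psi_\nu$ be the trapezoid that equals $1$ on the middle half of $I_\nu$, vanishes outside $I_\nu$, and is linear in between. Its corners form the set $Y_\nu=\{c_\nu\pm\rho_k,\ c_\nu\pm\rho_k/2\}$. Define
$$
\chi_\nu(x)=\frac{4^{-k}}8\sum_{y\in Y_\nu}(x-y)_+,\qquad f(x)=x+\sum_{\nu\text{ internal}}\chi_\nu(x).
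$$

**Lemma 3.** *Suppose that $|\delta_\nu|\le4\theta\rho_{k+1}$ for every internal node $\nu$, where $k$ is the depth of $\nu$. Then $f+\sum_\nu\delta_\nu\psi_\nu$ is admissible, and its slopes lie in $[1,2]$.*

The proof is in Appendix A.4.

### 4.1. Deterministic Methods

**Theorem 2.** *Let $A\ge2$ and $S\ge7$. A deterministic method that computes $u^\star$ to accuracy $\epsilon$ on all weighted $L_1$ instances with $S$ states needs at least*
$$
\frac A8\,\min\Big\{\Big\lfloor\sqrt{L/10}\Big\rfloor,\ \Big\lfloor\frac{S-5}2\Big\rfloor\Big\}
$$
*calls in the worst case, even with the extended oracle. A deterministic method that computes $u^\star$ exactly needs at least $\frac A8\lfloor\frac{S-5}2\rfloor$ such calls.*

The adversary in Appendix A.5 descends to the less explored child and places the bumps on actions that have not yet been examined nearby.

The response functions of a weighted $L_1$ instance have $\mathcal O(SA)$ linear pieces in total, as follows from Ho et al. (2026, Observation 1). In the worst case, an exact deterministic black-box update therefore needs, up to a constant factor, as many calls as the complete homotopy paths can have pieces.

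Two simpler bounds supply the remaining terms. They are proved in Appendix A.6.

**Lemma 4.** *Every randomized method that computes $u^\star$ to accuracy $\epsilon$ on all weighted $L_1$ instances needs $\Omega(A+L)$ calls to the basic oracle.*

Theorems 1 and 2 and Lemma 4 together give our main result.

**Corollary 1.** *Let $A\ge1$ and $L\ge3$, and let the number of states be unrestricted. The deterministic complexity of the optimality update with the basic oracle is $\Theta(A\sqrt L+L)$, both for weighted $L_1$ instances and for general convex deviation measures.*

### 4.2. Randomized Methods

The adversary of Theorem 2 spreads each bump over many actions, where random sampling could detect it. Against randomized methods, we place each bump on a single hidden action. The bump must then be $\Theta(A)$ times higher, which costs about $\log A$ additional bits per level. This loss turns out to be unavoidable.

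**Theorem 3.** *In the setting of Corollary 1, the randomized complexity is*
$$
\Theta\Big(A+L+\frac{AL}{\sqrt L+\log A}\Big).
$$

The proof is in Appendix A.7. In particular, Algorithm 1 is optimal even among randomized methods whenever $A\le2^{\mathcal O(\sqrt L)}$.

## 5. Policy Updates

Partial policy iteration replaces many optimality updates by policy updates (Ho et al., 2021). For nominal and $s,a$-rectangular MDPs, a policy update never needs more subproblems than an optimality update. For $s$-rectangular sets, the order can be reversed.

**Theorem 4.** *Let $A\ge2$, let $\epsilon$ be smaller than a suitable absolute constant, and let the number of states be unrestricted. The deterministic complexity of the policy update (1) with the extended oracle is $\Theta(AL)$. The lower bound holds for the uniform policy on weighted $L_1$ instances.*

When $A\ge\sqrt L$, evaluating the uniform policy thus takes $\Theta(L)$ calls per action, while finding a near-optimal policy and its value takes $\mathcal O(\sqrt L)$. The reason is that the optimality update finds a root of a *convex* function. The policy update finds a root of the derivative of its dual, which is merely *monotone*. In Appendix A.8, this allows the intervals of the tree to shrink by only a constant factor per level.

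## 6. Conclusion

With the same projections that bisection uses, an $s$-rectangular optimality update can be computed in $\mathcal O(A\sqrt{\log(1/\epsilon)}+\log(1/\epsilon))$ calls, and no deterministic black-box method needs asymptotically fewer. Randomization helps only when the number of actions is very large.

We have not optimized the constants or run experiments, and we do not claim a speedup at machine precision. Natural next questions are the effect of inexact projections and the randomized complexity of policy updates.

## A. Technical Results

### A.1. Proof of Lemma 1

The *halves* of an integer interval $[y,y']$ are $[y,\mu]$ and $[\mu+1,y']$, where $\mu=\lfloor(y+y')/2\rfloor$. Each nonempty half has length at most $(y'-y)/2$.

We keep a stack $J_0\supseteq J_1\supseteq\dots\supseteq J_e$, which initially contains only $J_0=[\ell,h]$. Every $J_k$ with $k\ge1$ has an *owner*, which is a list entry lying in $J_k$. We process each entry $t$ once. Two questions decide whether $t$ lies below, in, or above the top interval.

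- If $t$ lies in the top interval, a third question identifies the half that contains $t$. We push this half with owner $t$.
- Otherwise, the top interval is not $J_0$. We pop it, pair $t$ with its owner, and record its endpoint nearest to $t$. The recorded number lies weakly between the two paired entries.

At the end, there are $P$ disjoint pairs and $e$ owners, with $2P+e=m$.

If $P\ge m/4$, let $\alpha=\alpha'$ be a median of the recorded numbers. At least $P/2\ge m/8$ records are $\ge\alpha$, and each of the corresponding pairs contains an entry $\ge\alpha$. Symmetrically, at least $m/8$ entries are $\le\alpha$.

Otherwise $e>m/2$, and we take $[\alpha,\alpha']=J_{\lceil e/2\rceil}$. Its length is at most $2^{-m/4}(h-\ell)$, and it contains at least $e/2>m/4$ owners. □

### A.2. Proof of Theorem 1

*Invariants.* Tests keep $i^\star$ in the window, and (3) holds initially. Suppose that a round ends with the window $[\ell,h]$. If $t_b\ge h$, then $g_b(i)\le\tau_{j_b}$ for $\ell<i\le h$. If $t_b\le\ell$, then $g_b(i)>\tau_{j_b}$ for these $i$. Hence the bracket updates preserve (3). Either update at least halves $\omega_b$.

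*Number of rounds.* The list has $m$ entries, where $n\le m\le2n$. A block with $k$ copies has slack at least $k\omega/(2n)$. Therefore, any $m/8$ or more entries belong to blocks whose slacks sum to at least $\omega/16$. There are three cases.

1. If $\alpha$ is infeasible, the new $h$ is below $\alpha$, and every block with $t_b\ge\alpha$ is updated.
2. If $\alpha'$ is feasible, the new $\ell$ is at least $\alpha'$, and every block with $t_b\le\alpha'$ is updated.
3. Otherwise, the new window lies in $[\alpha,\alpha']$.

In the first two cases, Lemma 1 shows that the total slack drops to at most $\frac{31}{32}\omega$. In the third case, the length of the window is multiplied by at most $2^{-n/4}$.

Initially $\omega=nM$ and $h-\ell=2^L$, and both are at least $1$ whenever a round starts. Since $(1+\eta)^{1/\eta}\ge2$, we have $M=\mathcal O(L2^R)$. The number of rounds is thus
$$
\mathcal O(\log(nM)+L/n)=\mathcal O(\sqrt L+L/n).
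$$

*Steps 3–5.* If $h$ is feasible, then $h=i^\star$. Otherwise $\ell<h$, so the loop ended with $\omega=0$. If $j_b^-=M$ for some $b$, then $H(\ell+1)\ge g_b(\ell+1)\ge\tau_M>\kappa$, and so $\ell=i^\star$.

In the remaining case, $j_b^+=j_b^-+1\le M$ for every $b$. Let $G^-=\sum_b\tau_{j_b^-}$. The definition of the thresholds gives
$$
G^+-G^-=\eta\,(G^-+\kappa/N).
$$
By convexity and the infeasibility of $h$,
$$
G^+\ge H(h)-H(h-1)\ge H(h)/h>\kappa/N.
$$
It follows that $G^+-G^-\le2\eta G^+$, that is, $G^-\ge(1-2^{-R})G^+$.

Consider an iteration of Step 4 with step length $k=\lfloor(\kappa-H(\ell))/G^+\rfloor$. By (3), the index $\min\{h,\ell+k\}$ is feasible. As $h$ is not, we have $\ell+k\le i^\star$. On the other hand,
$$
\kappa-H(\ell)\ge H(i^\star)-H(\ell)\ge(i^\star-\ell)\,G^-,
$$
and therefore
$$
i^\star-(\ell+k)\le2^{-R}(i^\star-\ell)+1.
$$
After $R$ iterations, $i^\star-\ell\le2^{-R^2}N+2\le3$. Step 5 then finds $i^\star$ with at most four evaluations of $H$.

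*Cost.* A round evaluates $\mathcal O(n)$ block functions, each with at most $2A/n$ calls. Steps 3–5 use $\mathcal O(AR)$ calls. The total is $\mathcal O(A\sqrt L+AL/n)$, which is $\mathcal O(A\sqrt L+L)$ by the choice of $n$.

All bracket widths are powers of two. After $\mathcal O(\log M)$ initial squarings of $1+\eta$, each new threshold therefore takes $\mathcal O(1)$ operations. With linear-time median selection in Lemma 1, the arithmetic work, including rounding, obeys the same bound as the calls.

*Budgets and policy.* Since $i^\star=\lfloor Nx^\star\rfloor$, we have $u^\star\le\hat u<u^\star+\epsilon$. The budgets $\xi_a=q_a^{-1}(\hat u)$ have the stated properties. If $i^\star=N$, then $u^\star=0$ and every policy is optimal.

Otherwise let $x_1=(i^\star+1)\epsilon$, so that $F(x_1)>\kappa$. If $f_a(x_1)=\infty$ for some $a$, playing this action guarantees at least $1-x_1\ge u^\star-\epsilon$. If not, set
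$$
e_a=f_a(x_1)-f_a(x_1-\epsilon),\qquad d_a=\frac{e_a}{\sum_{a'}e_{a'}}.
$$
The denominator is positive. For all real $y$,
$$
f_a(y)\ge f_a(x_1)+e_a\,(y-x_1-\epsilon)/\epsilon.
$$
This follows from convexity outside $(x_1-\epsilon,x_1)$, and from monotonicity inside this interval.

Take any $\xi$ that is feasible in (1), and let $y_a=1-q_a(\xi_a)$. Then $\sum_af_a(y_a)\le\kappa<F(x_1)$. Summing the inequalities gives $\sum_ad_ay_a<x_1+\epsilon$. Hence $U(d)\ge1-x_1-\epsilon\ge u^\star-2\epsilon$. □

### A.3. Proof of Lemma 2

Take zero rewards and $\gamma v=(1,\dots,1,0)$. Fix an action and drop its subscript. After subdividing, its prescribed function has exactly $S-1$ pieces, with lengths $l_i$ and slopes $0<\sigma_1\le\dots\le\sigma_{S-1}$. Set
$$
\bar p_i=l_i,\quad w_i=\sigma_i-\sigma_1/2\quad(i<S),\qquad\bar p_S=0,\quad w_S=\sigma_1/2.
$$
For $x\in[0,1]$, the constraint $p^{\mathsf T}z\le1-x$ says that $p_S\ge x$. For such a $p$, there are numbers $0\le y_i\le(\bar p_i-p_i)_+\le l_i$ with $\sum_{i<S}y_i=x$. They satisfy
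$$
D(p)\ge\sum_{i<S}w_iy_i+w_Sx=\sum_{i<S}\sigma_iy_i.
$$
Conversely, given any $0\le y_i\le l_i$ with sum $x$, moving mass $y_i$ from each state $i$ to state $S$ costs exactly $\sum_i\sigma_iy_i$. This sum is minimized by filling the pieces in order of slope, and the minimum is the value of the prescribed function at $x$. □

### A.4. Proof of Lemma 3

The slope of $\delta_\nu\psi_\nu$ changes only at the points of $Y_\nu$. Each change has absolute value
$$
2|\delta_\nu|/\rho_k\le8\theta\rho_{k+1}/\rho_k=4^{-k}/8.
$$
The slope of $\chi_\nu$ increases by $4^{-k}/8$ at each of these points. Thus every $\chi_\nu+\delta_\nu\psi_\nu$ is convex, and so is $f+\sum_\nu\delta_\nu\psi_\nu$.

This function equals $x$ near $0$. Near $1$, its slope is $1+\sum_{k<K}2^k\cdot4\cdot4^{-k}/8<2$. □

### A.5. Proof of Theorem 2

Let $K$ be the minimum in the statement, or $K=\lfloor(S-5)/2\rfloor$ in the exact case $\epsilon=0$. We may assume that $K\ge1$. Use the tree with $\theta=4$, and set $\kappa=Af(1/2)$. By (4), $\rho_K\ge2^{-10K^2}\ge\epsilon$. Suppose that a method makes fewer than $AK/8$ calls on every instance with $S$ states.

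Negative targets always return $\infty$, so we assume that they are not queried. The *location* of a call is the point $x=1-q_a(\xi)\in[0,1]$ of its answer. The answer is certified by the value of $f_a$ at $x$ and a supporting line there. It therefore remains correct for every admissible function that agrees with $f_a$ near $x$. The *load* of a node $\nu$ is the number of past calls with location in $I_\nu$.

The adversary maintains a current node $\nu$ and current functions $f_a$, from which it answers the calls. Initially, $\nu$ is the root and every $f_a$ equals $f$. Some actions will be declared *frozen*. The invariants are as follows.

1. Every $f_a$ is admissible, has slopes in $[1,2]$, and is consistent with all past answers.
2. $F(c_\nu)=\kappa$.
3. Every unfrozen $f_a$ has the form in Lemma 3, with bumps only at proper ancestors of $\nu$.

Let $T=\lceil A/4\rceil$, and note that $T\le A/2$. The adversary uses two operations.

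*Freezing an action.* Take the linear pieces of $f_a$ that contain $0$, $1$, $c_\nu$, or the location of a past call to $a$. Replace $f_a$ by the maximum of their affine extensions, and never change it again. The function is unchanged near all these points, so the invariants persist. If $a$ has received at most $K$ calls, the new function has at most $2K+4\le S-1$ pieces.

*Moving to a child $\nu'$.* Suppose that $\nu$ has depth $k<K$ and load at most $T$, and that fewer than $A/8$ actions are frozen. Let $\mathcal C$ be the set of unfrozen actions with no past call located in $I_\nu$. Then $|\mathcal C|\ge A-T-A/8\ge A/4$. Add $\delta\psi_\nu$ to $f_a$ for every $a\in\mathcal C$, where
$$
\delta=\frac{\kappa-F(c_{\nu'})}{|\mathcal C|},
$$
and make $\nu'$ the current node.

The slopes of $F$ are at most $2A$, and $|c_{\nu'}-c_\nu|=2\rho_{k+1}$. Hence $|\delta|\le16\rho_{k+1}=4\theta\rho_{k+1}$, and Lemma 3 applies. No function changes near the location of any of its past calls. Finally, $\psi_\nu(c_{\nu'})=1$, so the new sum satisfies $F(c_{\nu'})=\kappa$. All invariants persist.

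*The strategy.* After answering a call, the adversary freezes the action if this was its $K$-th call. If the load of the current node has reached $T$, it then moves to a child with load at most $\lfloor T/2\rfloor$. Such a child exists because the children's intervals are disjoint.

Each move requires at least $T/2\ge A/8$ new calls. While fewer than $AK/8$ calls have been made, there have thus been fewer than $K$ moves and fewer than $A/8$ freezes, so the operations are always available. At any such time, freezing all remaining actions would give a consistent instance with $S$ states by Lemma 2. The method must therefore stop within this period.

When it stops, the current node has depth $k<K$. The adversary can move to either child and then freeze all remaining actions. This gives two weighted $L_1$ instances with $S$ states, both consistent with all answers. By the second invariant, their values of $x^\star$ are the centers of the two children. These differ by $4\rho_{k+1}>2\epsilon$, so the output is wrong on one of the instances. □

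### A.6. Proof of Lemma 4

*The bound $\Omega(A)$.* Let $\kappa=A$. If $f_a(x)=x$ for all $a$, then $x^\star=1$. Changing one function to $(A+1)x$ gives $x^\star=1/2$. To distinguish these cases, the method must call each action with probability at least $1/3$ on the first instance. It therefore needs at least $A/3$ calls.

*The bound $\Omega(L)$.* Let $P=\lfloor1/(3\epsilon)\rfloor\ge2$ and $\kappa=AP$. For $t\in\{0,\dots,P-1\}$, give all actions the function that interpolates linearly between the following values at the points $i/P$: the value $i$ for $i\le t$, and the value $P4^i$ for $i>t$.

This function is admissible, and $x^\star\in[t/P,(t+\frac14)/P]$. The solutions of different instances are thus at least $3/(4P)>2\epsilon$ apart.

For $x\in[i/P,(i+1)/P]$, the answer depends only on whether $t<i$, $t=i$ or $t>i$. A deterministic method with $Q$ calls therefore solves at most $3^Q$ of the $P$ instances. Some choice of the random bits solves at least $2P/3$ of them, so $Q=\Omega(L)$. □

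### A.7. Proof of Theorem 3

**Lower bound.** Let $K=\lfloor L/(4\sqrt L+4\log A)\rfloor$. By Lemma 4, it suffices to show that $Q\ge AK/100$ calls are needed when $K\ge1$. Use the tree with $\theta=A$, and set $\kappa=Af(1/2)$. Since $8K^2+K\log A\le L$, inequality (4) gives $\rho_K\ge\epsilon$.

An instance consists of a root-to-leaf path $\nu_0,\dots,\nu_K$ and actions $a_0,\dots,a_{K-1}$. Its cost functions are
$$
f_a=f+\sum_{k:\,a_k=a}A\big(f(c_{\nu_k})-f(c_{\nu_{k+1}})\big)\psi_{\nu_k}.
$$
The $k$-th coefficient has absolute value at most $4A\rho_{k+1}$, so Lemma 3 applies. All bumps equal $1$ at $c_{\nu_K}$, and the sum telescopes to $F(c_{\nu_K})=\kappa$. Thus $x^\star=c_{\nu_K}$. Leaf centers are more than $2\rho_K$ apart, so a correct output identifies the path.

There are $(2A)^K$ instances. Fix random bits for which the method solves at least two thirds of them. A call that evaluates $f_a(x)$ *hits level $k$* if $a=a_k$ and $x\in I_{\nu_k}$. It is a *record* if it hits a level deeper than all levels hit by earlier calls. Its *record level* is the deepest level that it hits.

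We encode a solved instance with $j$ records by four items:

- the set of record times;
- the set of record levels;
- for each record level $k$, one bit that says which child of $\nu_k$ is $\nu_{k+1}$;
- the actions $a_k$ of the other $K-j$ levels.

This code determines the instance. Indeed, record levels increase with time, so the first two sets can be matched in order. We now simulate the method. A record call of level $k$ reveals $a_k$ through its action and $\nu_0,\dots,\nu_k$ through its argument $x$. Together with the code and the earlier records, this determines all bumps of levels at most $k$. These bumps suffice to answer this call and all calls before the next record. Calls before the first record are answered by $f$. The simulation thus recovers all the $a_k$ and the output, and the output gives the path.

Counting codes, with $y=\sqrt{2KQ/A}$, we obtain
$$
\frac23\le(2A)^{-K}\sum_j\binom Qj\binom Kj2^jA^{K-j}\le2^{-K}\sum_j\frac{y^{2j}}{(j!)^2}\le2^{-K}e^{2y}.
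$$
Hence $2y\ge K\ln2-\ln\frac32\ge K\ln\frac43$. This gives $Q\ge AK\ln^2(4/3)/8\ge AK/100$.

**Upper bound.** If $\log A\le24\sqrt L$, Theorem 1 suffices. Otherwise $A\ge2^{24}$ and $L\le\sqrt A$. For this case, we give a method that always finds $i^\star$ and makes $\mathcal O(A+AL/\log A)$ calls in expectation. Stopping it after three times this many calls proves the theorem.

Start with $[\ell,h]=[0,N]$ and scan the actions in random order, a standard device (see Chan, 1999). Whenever $f_a(h/N)>\kappa$, use bisection on $f_a$ alone to lower $h$ to the largest index with $f_a(h/N)\le\kappa$. The $k$-th action triggers a bisection with probability at most $1/k$. The expected cost is thus $A+\mathcal O(L\log A)=\mathcal O(A)$. Afterwards, $i^\star\le h$ and $H(h)\le A\kappa$.

We now repeat the following round. Evaluate all actions at $\ell/N$ and $h/N$, and return $h$ if it is feasible. Otherwise, convexity gives
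$$
V:=H(h)-H(\ell)\ge H(h)/h>\kappa/N. \tag{5}
$$
Sample $m=\lceil\sqrt A\rceil$ actions $a_1,\dots,a_m$ independently with probabilities $\pi_a=(f_a(h/N)-f_a(\ell/N))/V$. On the window, define
$$
\hat H(i)=H(\ell)+\frac1m\sum_{k=1}^m\frac{f_{a_k}(i/N)-f_{a_k}(\ell/N)}{\pi_{a_k}}.
$$
This function is nondecreasing, agrees with $H$ at $\ell$ and $h$, and has mean $H(i)$. Each summand lies in $[0,V]$. With $\beta=2V/\sqrt m$, Chebyshev's inequality shows that $|\hat H(i)-H(i)|>\beta$ has probability at most $1/16$ for each fixed $i$.

By bisection on $\hat H$, find the smallest $\ell'$ with $\hat H(\ell')\ge\kappa-\beta$ and the largest $h'$ with $\hat H(h')\le\kappa+\beta$. Then test those of $\ell'-1$, $\ell'$ and $h'+1$ that lie in the window. The round costs $\mathcal O(A+mL)=\mathcal O(A)$ calls.

Consider the following four indices of the window at the start of the round, where they exist: $i^\star$, $i^\star+1$, the last index with $H<\kappa-2\beta$, and the first index with $H>\kappa+2\beta$. With probability at least $3/4$, the error of $\hat H$ is at most $\beta$ at all of them. In that event, monotonicity gives
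$$
\ell'\le i^\star+1,\qquad h'\ge i^\star,\qquad H(\ell')\ge\kappa-2\beta,\qquad H(h')\le\kappa+2\beta.
$$
If $\ell'=i^\star+1$, the tests reduce the window to $\{i^\star\}$. Otherwise, they place it inside $[\ell',h']$. In both cases, the new value of $V$ is at most $4\beta\le8A^{-1/4}V\le A^{-1/8}V$.

The quantity $V$ never increases and is initially at most $A\kappa$. By (5), the expected number of rounds is $\mathcal O(\log(AN)/\log A)=\mathcal O(1+L/\log A)$. □

### A.8. Proof of Theorem 4

**Upper bound.** This is the standard bisection on the multiplier. Since $\kappa>0$, Lagrangian duality gives
$$
U(d)=\max_{\mu\ge0}\Big\{\sum_{a:\,d_a>0}d_a\,\phi_a(\mu/d_a)-\mu\kappa\Big\}. \tag{6}
$$
The sum is concave and nondecreasing with values in $[0,1]$, so a maximizer lies in $[0,1/\kappa]$. For $\mu>0$, at most $A$ price calls give the objective value and the supergradient $\sum_{a:d_a>0}\xi_a-\kappa$. After $L$ bisection steps, the right endpoint exceeds a maximizer by at most $\epsilon/\kappa$. Its objective value is then within $\epsilon$ of $U(d)$.

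**Lower bound.** Let $d$ be uniform and $\kappa=A/2$. With $\lambda=A\mu$, identity (6) becomes
$$
U(d)=\max_{\lambda\ge0}\Gamma(\lambda),\qquad\Gamma(\lambda)=\frac1A\sum_a\phi_a(\lambda)-\frac\lambda2.
$$
The adversary maintains concave functions $\phi_a$ and answers from
$$
q_a(\xi)=\max_{\lambda\ge0}\{\phi_a(\lambda)-\lambda\xi\}. \tag{7}
$$
Initially, $\phi_a(\lambda)$ equals $\lambda$ on $[0,\frac12]$, equals $1-\frac12(\frac32-\lambda)^2$ on $[\frac12,\frac32]$, and equals $1$ afterwards. All changes will take place in $[\frac34,\frac54]$. By conjugate duality, $\phi_a$ is the penalized update of $q_a$. Moreover, $q_a$ decreases strictly from $1$ to $0$ on $[0,1]$ and vanishes afterwards.

The *location* of a call is now the price $\lambda$ in its answer. The answer asserts that $\xi$ is a supergradient of $\phi_a$ at $\lambda$ and that $q_a(\xi)=\phi_a(\lambda)-\lambda\xi$. It remains correct as long as $\phi_a$ stays concave and is unchanged near $\lambda$.

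Fix a twice continuously differentiable function $\Psi$ that vanishes outside $[-1,1]$ and satisfies $\Psi(t)=1+t$ on $[-\frac12,\frac12]$. Let $\zeta=\min\{\frac16,\ 1/(4\|\Psi''\|_\infty)\}$. Build a tree of intervals as in Section 4, but with root center $1$ and radii $\rho_k=\zeta^k/4$. Let its depth $K$ be the largest integer with $\rho_K^2\ge\epsilon$. Then $K=\Theta(L)$ for sufficiently small $\epsilon$.

The invariant at the current node $\nu$ is that, for some number $W$,
$$
\Gamma(\lambda)=W-\tfrac12(\lambda-c_\nu)^2\qquad\text{on }I_\nu.
$$
By concavity, this implies $U(d)=W$. It holds at the root with $W=3/8$.

Suppose that $\nu$ has depth $k<K$ and load at most $T=\lceil A/4\rceil$. Let $\mathcal C$ be the set of actions with no call located in $I_\nu$, so that $|\mathcal C|\ge A/2$. To move to the child with center $c_\nu+\delta$, where $\delta=\pm2\rho_{k+1}$, add
$$
\frac A{|\mathcal C|}\,\delta\rho_k\,\Psi\Big(\frac{\lambda-c_\nu}{\rho_k}\Big)
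$$
to $\phi_a$ for every $a\in\mathcal C$.

The second derivative of this term has absolute value at most $4\zeta\|\Psi''\|_\infty\le1$. All earlier additions are affine on $I_\nu$, so $\phi_a''=-1$ there before the move. Concavity is therefore preserved, and past answers remain correct.

On the middle half of $I_\nu$, the function $\Gamma$ increases by $\delta(\rho_k+\lambda-c_\nu)$. The invariant thus holds at the child, with
$$
W'=W+\delta\rho_k+\delta^2/2.
$$
The values $W'$ of the two children differ by $4\rho_k\rho_{k+1}>2\epsilon$.

The adversary moves according to the load rule of Appendix A.5, without freezing. If the method stops after fewer than $AK/8$ calls, a move to either child is still available. The output is then wrong for one of the two resulting families of functions.

It remains to turn each family into a weighted $L_1$ instance. In (7), restrict $\lambda$ to the locations of past calls, the final center $c$, and the points $0,\frac12,\frac32$. The resulting function $\tilde q_a\le q_a$ is convex and piecewise linear. It still decreases strictly from $1$ to $0$ on $[0,1]$ and vanishes afterwards. It also retains every reported point and supporting line, so all answers remain correct.

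The value of the policy update does not increase, because $\tilde q_a\le q_a$. It does not decrease either, since every feasible $\xi$ satisfies
$$
\frac1A\sum_a\tilde q_a(\xi_a)\ge\frac1A\sum_a\big(\phi_a(c)-c\,\xi_a\big)\ge\Gamma(c).
$$
Finally, the functions $x\mapsto\tilde q_a^{-1}(1-x)$ are admissible, so Lemma 2 realizes them by a weighted $L_1$ instance. At least $AK/8=\Omega(AL)$ calls are therefore needed. □
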